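# On Depth in Hierarchical Mixture of Experts: Which Levels Should Use the Laplace Gating?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace gating function has no temperature, and a Softmax gating function with bounded slopes cannot be made sharp either. A Hierarchical Mixture of Experts (HMoE) with a compact parameter space must therefore build up its resolution over many levels. We determine how many are needed, for every assignment of the two gating functions to the levels and with no limit on the width. Suppose that the model has $L$ levels, of which those in a set $S$ use the Laplace gating. For $s$-Hölder routing functions on $[0,1]^d$ with $s<d+1$, the worst-case Hellinger approximation error has the exact order
$$\Big(\sqrt{L\log L}+\Lambda^{\frac1{d+1-s}}\Big)^{-s},\qquad \Lambda=\min\{N,\,L^{d/4}\sqrt N\},\qquad N=\sum_{t\in S}t^{d/2}.$$
Hence the Softmax gating alone gives the rate $(L\log L)^{-s/2}$, while the Laplace gating at all levels gives the polynomially faster rate $L^{-s(d+1)/(2(d+1-s))}$. One Laplace level at the bottom of the tree is worth about $L^{d/(d+2)}$ Laplace levels at the top. For $s>d+1$, a single Laplace level makes the error vanish at a finite depth, which never happens under the Softmax gating alone.

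## 1 Introduction

A mixture of experts (MoE) [9] combines simple models through weights that depend on the input. Its hierarchical version (HMoE) [11] produces these weights by a tree of gates, so a gating function has to be chosen for each level. Nguyen, Han, Harris, Saria and Ho [15] studied this choice for the two-level Gaussian HMoE with a compact parameter space. They compared three combinations of the Softmax gating, whose score is $a^\top x$, and the Laplace gating of [6], whose score is $-\|a-x\|$. On the basis of their bounds for expert estimation, they recommended the Laplace gating at both levels.

That analysis assumes that the data come from the fitted family, and leaves aside what the family can express. The Laplace score is 1-Lipschitz wherever its centre lies, and a Softmax score with a bounded slope is also Lipschitz. No single gate can therefore make a sharp decision, however many children it has. This leads to the question of the present paper:

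*How many levels does an HMoE need in order to reproduce a routing function, and how does the answer depend on which levels use the Laplace gating?*

**Related works.** Approximation by Softmax gating models has been studied in terms of the number of experts. Rates were obtained in [23] and, for the HMoE, in [10], while denseness results appear in [17, 18]. These works put no fixed bound on the slopes, so a single gate may be arbitrarily sharp. Recently, He et al. [7] proved universality with bounded parameters for Top-$K$ gates, where hard selection supplies the sharpness. Other recent work [16, 24] concerns estimation and identifiability in well-specified models. We know of no earlier approximation rate for the Laplace gating HMoE.

The closest results come from the theory of Bernoulli factories [12], where one coin is simulated by tosses of another. A tree that repeats one binary gate computes a polynomial with constrained Bernstein coefficients. For positive $s$-Hölder functions, Lorentz [13] obtained the rate $L^{-s/2}$ with nonnegative coefficients and degree $L$; see [5] for multivariate constructions. Holtz, Nazarov and Peres [8] attained this rate by exact simulation, and showed that Lorentz's converse statement is false. Our trees may choose their gates adaptively from an infinite family, and the Laplace gates are not smooth. We show that the lack of smoothness changes the exponent.

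**Contributions.** Our results are as follows.

**1. The exact rate for every gating pattern.** For $s<d+1$, we prove upper and lower bounds that match up to constants, uniformly over all $2^L$ patterns. A pattern affects the rate only through the number $\Lambda$.

**2. A transition at smoothness $d+1$.** Above this smoothness, one Laplace level in any position reduces the error to zero at a finite depth.

**3. The depth needed for optimal estimation.** We deduce how many levels an HMoE estimator must have to attain the minimax rate of conditional density estimation.

**Organization.** Section 2 sets up the problem and links it to density estimation. Section 3 states the rates, and Section 4 discusses their scope. The main proofs are in Section 5, and auxiliary results are proved in the appendices.

**Notations.** We write $[L]=\{1,\dots,L\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\nabla^j$ for the array of derivatives of order $j$. The $L^2$-Sobolev space of order $\sigma$ is $H^\sigma$. The $C^s$ norm is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of top order. The Hellinger and Total Variation distances are $h$ and $V$, normalized to lie in $[0,1]$, so that $V\le\sqrt2h$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on the quantities fixed in Section 2.1. They never depend on $L$, $S$, the tree, or the sample size.

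## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$. An expert with parameter $\theta=(\eta,\tau,\nu)$ is the Gaussian density $\pi_\theta(y|x)$ with mean $\eta^\top x+\tau$ and variance $\nu$.

Let $L\ge2$ and $S\subseteq[L]$. Consider a finite rooted tree whose leaves all have depth $L$, and let $\mathcal T_t$ be the set of nodes of depth $t$. We write $u^-$ for the parent of $u$, and $u'\sim u$ if $u'$ and $u$ have the same parent. Each $u\in\mathcal T_t$ with $t\geq1$ carries parameters $(a_u,b_u)\in\mathbb R^d\times\mathbb R$. Its score and its gating value are
$$\gamma_u(x)=\begin{cases}-\|a_u-x\|,&t\in S,\\ a_u^\top x,&t\notin S,\end{cases}\qquad \sigma_u(x)=\frac{\exp(\gamma_u(x)+b_u)}{\sum_{u'\sim u}\exp(\gamma_{u'}(x)+b_{u'})}.$$
Let $w_u(x)$ be the product of the gating values on the path from the root to $u$. Each leaf also carries an expert $\theta_u$. The resulting Gaussian HMoE $G$ has the conditional density
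$$p_G(y|x)=\sum_{u\in\mathcal T_L}w_u(x)\,\pi_{\theta_u}(y|x).$$
The three models analysed in [15] are the cases $L=2$ with $S=\emptyset$, $\{2\}$ and $\{1,2\}$.

The targets are mixtures $p_g(y|x)=\sum_{j=1}^kg_j(x)\pi_{\theta_j^*}(y|x)$ with a nonparametric routing function $g$.

**Assumptions.**

*(A.1) All expert parameters lie in a compact set $\Theta\subset\mathbb R^d\times\mathbb R\times(0,\infty)$. Moreover, $\|a_u\|\le R$ for a fixed $R\ge R_0$, where $R_0\geq1$ depends only on $d$ and is chosen in Appendix A.*

*(A.2) The covariate $X$ has a known density on $\mathcal X$ that is bounded above and away from zero.*

*(A.3) The experts $\theta_1^*,\dots,\theta_k^*\in\Theta$ are fixed and distinct, with $k\ge2$. For fixed $s>0$, $H\ge1$ and $c_0\in(0,1/k)$, the routing function belongs to*
$$\mathcal R_s=\Big\{g:\mathcal X\to\mathbb R^k:\ \textstyle\sum_jg_j=1,\ \ g_j\ge c_0,\ \ \|g_j\|_{C^s}\le H\Big\}.$$

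Let $\mathcal G(L,S)$ be the class of all the above models, of any finite width. Our object of study is
$$\mathcal E_s(L,S)=\sup_{g\in\mathcal R_s}\ \inf_{G\in\mathcal G(L,S)}\mathbb E_X\big[h(p_G(\cdot|X),p_g(\cdot|X))\big].$$
Bounding the biases would not change this quantity, because rational weights $e^{b_u}$ can be produced by duplicating subtrees with zero biases.

### 2.2 Density Estimation

The approximation error is exactly the statistical cost of requiring an estimator to be an HMoE.

**Proposition 1.** *Given $n$ i.i.d. observations of $(X,Y)$ with $Y|X\sim p_g$, we have*
$$\inf_{\widehat G_n}\ \sup_{g\in\mathcal R_s}\mathbb E\,\mathbb E_X\big[h(p_{\widehat G_n}(\cdot|X),p_g(\cdot|X))\big]\asymp n^{-\frac s{2s+d}}+\mathcal E_s(L,S),$$
*where the infimum is over all estimators with values in $\mathcal G(L,S)$.*

The proof uses standard arguments and is in Appendix C. The first term is the unrestricted minimax rate, so it remains to determine the second.

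## 3 Approximation Rates in the Number of Levels

### 3.1 Softmax Gating at All Levels

We begin with the baseline $S=\emptyset$.

**Theorem 1.** *For every $s>0$, we have $\mathcal E_s(L,\emptyset)\asymp(L\log L)^{-s/2}$. The upper bound also holds for $\mathcal E_s(L,S)$ with any $S$.*

The proof is in Section 5. The upper bound is a logarithmic refinement of the rate in [13], and it uses only $d$ fixed binary gates. The lower bound shows that wide and adaptively chosen Softmax gates do no better.

### 3.2 Mixed Softmax and Laplace Gating

**Challenges.** A Laplace score has a conical singularity at its centre. One gate with many centres can therefore create oscillations of any frequency, although only of small amplitude. The other levels can help in two ways. Earlier levels can locate the input, so that the centres are placed near it. Later levels can identify the useful Laplace gates and amplify their output. The rate depends on both effects. The first is limited by the following bound, an analogue of the classical estimate for the Shtarkov sum [20].

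**Proposition 2.** *Every $G\in\mathcal G(L,S)$ satisfies $\sum_{u\in\mathcal T_t}\sup_{x\in\mathcal X}w_u(x)\lesssim t^{d/2}$ for all $t\in[L]$.*

This is proved in Section 5.1. In particular, at most $Ct^{d/2}$ nodes of level $t$ can ever receive half of the weight, whatever the width.

**Laplace index.** Informally, a centre chosen at level $t$ can be placed within distance $L^{-1/2}$ of the input with probability about $(t/L)^{d/2}$. This motivates the definitions
$$N=\sum_{t\in S}t^{d/2},\qquad \lambda=\frac N{L^{d/2}},\qquad \Lambda=L^{d/2}\min\{\lambda,\sqrt\lambda\}=\min\{N,\,L^{d/4}\sqrt N\}.$$
Here $\lambda$ is the order of the expected number of well-placed gates on a path. The square root reflects that $\lambda\geq1$ such gates amplify a weak signal by $\sqrt\lambda$. If $S\neq\emptyset$, then $1\le\Lambda\le L^{(d+1)/2}$.

**Theorem 2.** *There are constants $L_0$ and $\Lambda_0$ such that the following hold for all $L\ge2$ and $S\subseteq[L]$.*

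*(a) If $0<s<d+1$, then*
$$\mathcal E_s(L,S)\asymp\Big(\sqrt{L\log L}+\Lambda^{\frac1{d+1-s}}\Big)^{-s}.$$

*(b) If $s=d+1$ and $\Lambda\ge\Lambda_0$, then $\mathcal E_s(L,S)=0$.*

*(c) If $s>d+1$, $S\ne\emptyset$ and $L\ge L_0$, then $\mathcal E_s(L,S)=0$.*

The proof is in Section 5. The lower bound remains valid when the Laplace centres range over all of $\mathbb R^d$. Part (a) has the following consequences.

**(i) Width cannot replace depth.** The error is positive for every $L$ and $S$. In particular, none of the two-level models of [15] is a universal approximator under (A.1).

**(ii) Position matters.** A single Laplace level at the top has $\Lambda=1$ and leaves the Softmax rate unchanged. A single one at the bottom has $\Lambda=L^{d/2}$ and improves the exponent exactly when $s>1$.

**(iii) Top and bottom levels can be traded.** The last $M$ levels give $\Lambda\asymp L^{d/2}\sqrt M$, whereas the first $M$ levels give $N\asymp M^{1+d/2}$. It thus takes $M\asymp L^{d/(d+2)}$ Laplace levels at the top to reach the index of one at the bottom.

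### 3.3 Laplace Gating at All Levels

For $S=[L]$ we have $\Lambda\asymp L^{(d+1)/2}$, and Theorem 2 takes the following form.

**Corollary 1.** *If $0<s<d+1$, then*
$$\mathcal E_s(L,[L])\asymp L^{-\frac s2\cdot\frac{d+1}{d+1-s}}.$$
*If $s\ge d+1$, then $\mathcal E_s(L,[L])=0$ for all sufficiently large $L$.*

For example, Lipschitz routing functions on an interval are approximated at the rate $1/L$, against $(L\log L)^{-1/2}$ for the Softmax gating. Since $|S|^{1+d/2}\lesssim N\le|S|L^{d/2}$, a pattern attains the rate in Corollary 1 for $s<d+1$ if and only if $|S|\gtrsim L$.

### 3.4 Summary of Main Theoretical Findings

Table 1 combines Theorem 2 with Proposition 1.

**Table 1.** Exact orders for $0<s<d+1$. The second row assumes $s>1$. For $s\le1$, that pattern has the rates of the first row.

| Laplace levels | Error $\mathcal E_s(L,S)$ | Levels needed for the risk $n^{-s/(2s+d)}$ |
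|---|---|---|
| None, or the first only | $(L\log L)^{-s/2}$ | $n^{\frac2{2s+d}}/\log n$ |
| The last only | $L^{-\frac{sd}{2(d+1-s)}}$ | $n^{\frac{2(d+1-s)}{d(2s+d)}}$ |
| All, or any fixed positive fraction | $L^{-\frac{s(d+1)}{2(d+1-s)}}$ | $n^{\frac{2(d+1-s)}{(d+1)(2s+d)}}$ |

For $s>d+1$, the Softmax gating alone still needs $n^{2/(2s+d)}/\log n$ levels. A bounded number of levels suffices once one of them uses the Laplace gating.

## 4 Discussion

We have found an advantage of the Laplace gating that is separate from the parameter interactions studied in [15]. Under a compact parameter space, its singularity lets the model resolve scales far below $L^{-1/2}$, while the Softmax gating gains only a logarithmic factor over that scale. If only a few levels may use the Laplace gating, the index $\Lambda$ is largest when they are the lowest ones.

The comparison concerns dense gates of bounded sharpness. It does not apply to unbounded Softmax slopes or to Top-$K$ routing, for which one level is already universal [7, 17]. The constants depend on $d$, and the gain in the exponent is small when $s\ll d$. For $s<d+1$, our construction needs only polynomially many children per node (Section 5.2, Step 1). In Theorem 2(b) and (c), the error is an infimum that is approached as the width grows.

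**Future directions.** We have not determined the rate when $s=d+1$ and $1\le\Lambda<\Lambda_0$. The joint dependence on depth and width also remains open, as does the question of whether a penalized maximum likelihood estimator attains the risk in Proposition 1.

## 5 Proofs for the Approximation Rates

**Overview.** For the lower bounds, we show that the Fourier coefficient of an HMoE at frequency $\xi$ is at most of order $\Lambda\xi^{-d-1}+e^{-c\xi^2/L}$, up to a boundary term. To do so, we smooth all the cones at a scale $\delta$ and differentiate in $\delta$. For the upper bounds, half of the levels locate the input and produce a coarse approximation. Laplace levels of the other parity guess the cell of the input and supply the fine details on that cell.

We use Moser's inequality [22, Lemma A.8]: for $\sigma\ge0$,
$$\|\varphi\varphi'\|_{H^\sigma}\lesssim\|\varphi\|_{H^\sigma}\|\varphi'\|_\infty+\|\varphi\|_\infty\|\varphi'\|_{H^\sigma}.\tag{1}$$
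For $\sigma>d/2$, the space $H^\sigma$ embeds in the bounded functions and is thus an algebra. The same holds for its restriction to a cube.

### 5.1 Proofs of Proposition 2 and of the Lower Bounds

Fix an integer $r\ge s+2$, let $\chi(x)=(x_1(1-x_1))^r$, and for $\xi\ge\sqrt L$ put
$$I(f)=\int_{\mathcal X}\chi(x)e^{i\xi x_1}f(x)\,dx.$$
Let $G\in\mathcal G(L,S)$ and $f=\sum_{u\in\mathcal T_L}w_u\psi_u$, where the $\psi_u$ are entire functions on $\mathbb C^d$ bounded by $1$ on $\{\max_j|z_j|\le3\}$. Steps 1–4 prove that
$$|I(f)|\lesssim\Lambda\xi^{-d-1}+\xi^{1-r}+e^{-c\xi^2/L}.\tag{2}$$

**Step 1 - Smoothing the cones.** Let $\vartheta$ be a real even Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. Then $\vartheta$ is entire, and its translates by a bounded set of imaginary vectors form a bounded set of Schwartz functions.

Put $\phi=\|\cdot\|*\vartheta$, $\phi_\delta(z)=\delta\phi(z/\delta)$ and $\phi_0=\|\cdot\|$. For $\delta>0$, the function $\phi_\delta$ is entire and real on $\mathbb R^d$, and
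$$\phi_\delta(x+ive_1)=\int\|x-\delta x'\|\ \vartheta\big(x'+i(v/\delta)e_1\big)\,dx',\qquad0\le v\le\delta.\tag{3}$$
In particular, $\phi_\delta\to\phi_0$ uniformly on $\mathbb R^d$ as $\delta\to0$.

We have $\partial_\delta\phi_\delta(z)=\kappa(z/\delta)$, where $\kappa$ is the convolution of $\|\cdot\|$ with the function whose Fourier transform is $\omega^\top\nabla\widehat\vartheta(\omega)$. This transform has compact support and vanishes near the origin. Away from the origin, the Fourier transform of $\|\cdot\|$ is a multiple of $\|\omega\|^{-d-1}$. Hence $\widehat\kappa\in C_c^\infty$, and for $0\le v\le\delta$,
$$\sup_{x\in\mathbb R^d}\Big|\kappa\Big(\frac{x+ive_1}\delta\Big)\Big|\lesssim1,\qquad\int_{\mathbb R^d}\Big|\kappa\Big(\frac{x+ive_1}\delta\Big)\Big|\,dx\lesssim\delta^d.\tag{4}$$

Replace every Laplace score by $-\phi_\delta(\cdot-a_u)$, and let $f^\delta$ be the resulting version of $f$. In Steps 2 and 3, the symbols $\gamma_u,\sigma_u,w_u$ refer to this smoothed tree. We write $z=x+ive_1$ with $x\in\mathcal X$ and $0\le v\le\delta$, and a dot denotes $\partial_\delta$ at fixed $z$.

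**Step 2 - A martingale in a Sobolev algebra.** Let $Q=x_Q+[0,\rho]^d\subseteq\mathcal X$. Let $\mathcal H_Q$ be the complex Hilbert space of functions on $Q$ with the norm
$$\|\varphi\|_Q=\|\varphi(x_Q+\rho\,\cdot)\|_{H^{(d+1)/2}((0,1)^d)}.$$
Since $(d+1)/2>d/2$, we have $\sup_Q|\varphi|\lesssim\|\varphi\|_Q$ and $\|\varphi\varphi'\|_Q\lesssim\|\varphi\|_Q\|\varphi'\|_Q$.

Since $(d+1)/2<d/2+1$, the function $\|\cdot\|$ lies locally in $H^{(d+1)/2}$. Its derivatives of each positive order are bounded outside the unit ball. By scaling, the function $x\mapsto\|x-a\|-\|x_Q-a\|$ therefore has norm at most $C\rho$ in $\mathcal H_Q$, uniformly in $a\in\mathbb R^d$.

By (3), the same bound holds for $x\mapsto\gamma_u(z)-\gamma_u(x_Q+ive_1)$ at a Laplace level. Formula (3) also gives $|\partial_{z_1}\gamma_u(z)|\lesssim1$. Both facts are immediate at a Softmax level. Thus the function $\Delta_u(x)=\gamma_u(z)-\gamma_u(x_Q)$ satisfies $\|\Delta_u\|_Q\lesssim\rho+v$.

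Now write
$$\frac{\sigma_u(z)}{\sigma_u(x_Q)}=\frac{e^{\Delta_u(x)}}{\sum_{u'\sim u}\sigma_{u'}(x_Q)e^{\Delta_{u'}(x)}}=:1+\beta_u(x),$$
and expand in power series in the algebra $\mathcal H_Q$. The denominator is a convex combination, so the estimates do not depend on the width. We obtain a constant $\varepsilon_0\in(0,1)$ such that, for $\rho,\delta\le\varepsilon_0$, the denominator does not vanish and
$$\|\beta_u\|_Q\lesssim\rho+v,\qquad\sup_Q|\beta_u|\le\tfrac12,\qquad\sum_{u'\sim u}\sigma_{u'}(x_Q)\beta_{u'}=0.\tag{5}$$
The last identity holds because the complex gating values also sum to one. We assume $\delta\le\varepsilon_0$ from now on.

Let $U_0,\dots,U_L$ be the random path followed by the input $x_Q$, and let $\mathbb E_Q$ denote its expectation. By (5),
$$W_t(x)=\frac{w_{U_t}(z)}{w_{U_t}(x_Q)}=\prod_{l=1}^t(1+\beta_{U_l}(x))$$
is a martingale in $\mathcal H_Q$. Orthogonality of its increments gives
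$$\mathbb E_Q\|W_t\|_Q^2=\mathbb E_Q\|W_{t-1}\|_Q^2+\mathbb E_Q\|W_{t-1}\beta_{U_t}\|_Q^2\le\big(1+C(\rho+v)^2\big)\,\mathbb E_Q\|W_{t-1}\|_Q^2.$$

Partition $\mathcal X$ into at most $Ct^{d/2}$ cubes of side $\rho_t=1/\lceil\sqrt t/\varepsilon_0\rceil$. On each of them,
$$\mathbb E_Q\|W_t\|_Q^2\lesssim e^{Ctv^2}.\tag{6}$$
Since $\sum_{u\in\mathcal T_t}\sup_{x\in Q}|w_u(z)|=\mathbb E_Q\sup_Q|W_t|$, it follows that
$$\sum_{u\in\mathcal T_t}|w_u(z)|\lesssim e^{Ctv^2},\qquad\sum_{u\in\mathcal T_t}\sup_{x\in\mathcal X}|w_u(z)|\lesssim t^{d/2}e^{Ctv^2}.\tag{7}$$
The argument includes the case $\delta=v=0$, which proves Proposition 2.

**Step 3 - The derivative in the smoothing scale.** We claim that, for $\delta>0$,
$$\sup_{x\in\mathcal X}|\dot f^\delta(z)|\lesssim Le^{CLv^2},\qquad\int_{\mathcal X}|\dot f^\delta(z)|\,dx\lesssim\Lambda\delta^de^{CLv^2}.\tag{8}$$

**Step 3A - The bound by $N$.** Let $f_u$ be the function computed by the smoothed subtree rooted at $u$. Applying (7) to this subtree gives $|f_u(z)|\lesssim e^{CLv^2}$. Put
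$$\ell_u=\frac{\dot\sigma_u}{\sigma_u}=\dot\gamma_u-\sum_{u'\sim u}\sigma_{u'}\dot\gamma_{u'}.$$
The product rule yields
$$\dot f^\delta=\sum_{t\in S}\sum_{u\in\mathcal T_t}w_u\ell_uf_u=\sum_{t\in S}\sum_{u\in\mathcal T_t}w_u\dot\gamma_u\,(f_u-f_{u^-}).$$
By (4) and (7), we obtain the first bound in (8), and the second with $N$ in place of $\Lambda$.

**Step 3B - The bound by $L^{d/4}\sqrt N$.** Use the partition into cubes of side $\rho=\rho_L$. For $x$ in such a cube $Q$,
$$\dot f^\delta(z)=\mathbb E_Q\Big[\psi_{U_L}(z)\,W_L(x)\sum_{t\in S}\ell_{U_t}(z)\Big].$$
Choose a measurable function $\zeta$ with $|\zeta|=1$ and $\zeta(x)\dot f^\delta(z)=|\dot f^\delta(z)|$. Define random linear functionals on $\mathcal H_Q$, and nonnegative numbers, by
$$\mathcal L_t(\varphi)=\int_Q\zeta(x)\ell_{U_t}(z)\varphi(x)\,dx,\qquad m_{u,Q}=\int_Q|\dot\gamma_u(z)|\,dx.$$
Let $\|\cdot\|_*$ be the dual norm, which is again a Hilbert norm. By (5),
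$$\int_Q|\ell_{U_t}(z)|\,dx\le m_{U_t,Q}+\tfrac32\,\mathbb E_Q[m_{U_t,Q}\,|\,U_{t-1}].$$
Moreover, the identity $\sum_{u'\sim u}\sigma_{u'}(z)\ell_{u'}(z)=0$ shows that
$$\mathbb E_Q[\ell_{U_t}(z)\,|\,U_{t-1}]=-\mathbb E_Q[\beta_{U_t}(x)\ell_{U_t}(z)\,|\,U_{t-1}].$$
As $\mathcal H_Q$ embeds in the bounded functions, these two facts imply
$$\mathbb E_Q\|\mathcal L_t\|_*^2\lesssim\mathbb E_Q\,m_{U_t,Q}^2,\qquad\mathbb E_Q\big\|\mathbb E_Q[\mathcal L_t|U_{t-1}]\big\|_*^2\lesssim(\rho+v)^2\,\mathbb E_Q\,m_{U_t,Q}^2.$$

Split $\sum_t\mathcal L_t$ into its martingale part and its drift. Using orthogonality for the former and the Cauchy–Schwarz inequality for the latter, we get
$$\mathbb E_Q\Big\|\sum_{t\in S}\mathcal L_t\Big\|_*^2\lesssim\big(1+L(\rho+v)^2\big)\sum_{t\in S}\mathbb E_Q\,m_{U_t,Q}^2.$$
Cauchy's estimates give $\|\psi_u(\cdot+ive_1)\|_Q\lesssim1$. Together with (6) and $L\rho^2\le1$, this yields
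$$\int_Q|\dot f^\delta(z)|\,dx=\mathbb E_Q\Big[\sum_{t\in S}\mathcal L_t\big(\psi_{U_L}(\cdot+ive_1)W_L\big)\Big]\lesssim e^{CLv^2}\Big(\sum_{t\in S}\sum_{u\in\mathcal T_t}w_u(x_Q)\,m_{u,Q}^2\Big)^{1/2}.$$

There are at most $CL^{d/2}$ cubes, and $\sum_Qm_{u,Q}^2\le(\sum_Qm_{u,Q})^2\lesssim\delta^{2d}$ by (4). We sum over $Q$ by the Cauchy–Schwarz inequality and apply (7) with $v=0$:
$$\int_{\mathcal X}|\dot f^\delta(z)|\,dx\lesssim e^{CLv^2}L^{d/4}\delta^d\Big(\sum_{t\in S}\sum_{u\in\mathcal T_t}\sup_{\mathcal X}w_u\Big)^{1/2}\lesssim e^{CLv^2}L^{d/4}\sqrt N\,\delta^d.$$
This completes the proof of (8).

**Step 4 - Shifting the contour.** By Step 2, both $f^\delta$ and $\dot f^\delta$ are holomorphic near $\{x+ive_1:x\in\mathcal X,\ 0\le v\le\delta\}$. For any such function $\varphi$, Cauchy's theorem in the first variable gives
$$|I(\varphi)|\lesssim e^{-\xi\delta}\int_{\mathcal X}|\varphi(x+i\delta e_1)|\,dx+\int_0^\delta v^re^{-\xi v}\sup_{x\in\mathcal X}|\varphi(x+ive_1)|\,dv.$$
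Let $C_1$ bound the constants in the exponents of (7) and (8), and set $\delta_0=\min\{\varepsilon_0,\xi/(2C_1L)\}$. Then $C_1Lv^2\le\xi v/2$ for $v\le\delta_0$. Hence, for $0<\delta\le\delta_0$,
$$|I(\dot f^\delta)|\lesssim\Lambda\delta^de^{-\xi\delta/2}+L\xi^{-r-1},\qquad|I(f^{\delta_0})|\lesssim e^{-\xi\delta_0/2}+\xi^{-r-1}.$$
Finally, $I(f)=I(f^{\delta_0})-\int_0^{\delta_0}I(\dot f^\delta)\,d\delta$. Since $L\le\xi^2$ and $e^{-\varepsilon_0\xi/2}\lesssim\xi^{1-r}$, we obtain (2).

**Step 5 - An oscillating routing function.** For $\omega\in\mathbb R$, let
$$\Psi_\theta(x)=\int e^{i\omega y}\pi_\theta(y|x)\,dy=\exp\big(i\omega(\eta^\top x+\tau)-\omega^2\nu/2\big).$$
Since $\theta_1^*\ne\theta_2^*$, we can fix $\omega$ so that $D=\Psi_{\theta_1^*}-\Psi_{\theta_2^*}$ does not vanish identically on $\mathcal X$. For a conditional density $p$, put
$$J(p)=I\Big(x\mapsto\overline{D(x)}\int e^{i\omega y}p(y|x)\,dy\Big).$$
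By (A.2), we have $|J(p)-J(p')|\lesssim\mathbb E_X[h(p(\cdot|X),p'(\cdot|X))]$. The functions $\overline D\,\Psi_\theta$ extend to entire functions that are bounded on the polydisc, uniformly in $\theta\in\Theta$. Thus $J(p_G)$ obeys the bound (2) for every $G\in\mathcal G(L,S)$.

For a small constant $c'>0$, the function $g=\mathbf 1/k+c'\xi^{-s}\cos(\xi x_1)(e_1-e_2)$ belongs to $\mathcal R_s$. Integrating by parts $r$ times in $x_1$, we find
$$J(p_g)=\frac{c'\xi^{-s}}2\int_{\mathcal X}\chi|D|^2+\mathcal O(\xi^{-r}).$$
Since $r\ge s+2$, it follows that
$$\xi^s\,\mathcal E_s(L,S)\ge c-C\big(\Lambda\xi^{s-d-1}+\xi^{-1}+\xi^se^{-c\xi^2/L}\big).$$

Take $\xi=K\sqrt{L\log L}$ if $S=\emptyset$, and $\xi=K(\sqrt{L\log L}+\Lambda^{1/(d+1-s)})$ if $s<d+1$. As $K\to\infty$, the three terms in parentheses tend to zero uniformly in $L\ge2$ and $S$. For the third term, this follows from
$$\xi^se^{-c\xi^2/L}\lesssim L^{s/2}e^{-c\xi^2/(2L)}\le L^{(s-cK^2)/2}.$$
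Fixing a large $K$ gives $\mathcal E_s(L,S)\gtrsim\xi^{-s}$. These are the lower bounds in Theorems 1 and 2(a). ∎

### 5.2 Proofs of the Upper Bounds

Let $F(x)=e^{-\|x\|}$ and $\mathcal X'=[-1,2]^d$. Fix a smooth function $\chi_0$ that is supported in $\mathcal X'$ and equals $1$ on $\mathcal X$.

**Step 1 - Routing procedures.** We describe an HMoE as a randomized procedure. At each level, it queries one gate of the prescribed type, chosen according to the history. It may then draw a finitely valued random variable whose law depends only on the history. After level $L$, it outputs a probability vector $\widetilde g\in\mathbb R^k$.

Every such procedure is an element of $\mathcal G(L,S)$ whose nodes are the histories. A draw with probabilities $\varpi_l>0$ is implemented by splitting a node into copies with the same $a_u$ and with biases $b_u+\log\varpi_l$. A final split of the leaves selects the expert $\theta_j^*$ with probability $\widetilde g_j$. A level is skipped by using a gate with one child.

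The resulting density is $p_{g'}$, where $g'(x)=\mathbb E_x\widetilde g$ is the mean output at the input $x$. By the data processing inequality,
$$h^2(p_{g'}(\cdot|x),p_g(\cdot|x))\le\frac12\sum_j\Big(\sqrt{g'_j(x)}-\sqrt{g_j(x)}\Big)^2\le\frac{\|g'(x)-g(x)\|^2}{2c_0}.\tag{9}$$
It therefore suffices to approximate $g$ uniformly by a mean output.

At a Laplace level, we also allow *continuous gates*. Such a gate has finitely many outcomes, with probabilities proportional to $F*\mu_l(x)$, where the $\mu_l$ are finite nonnegative measures on $\{\|a\|\le R\}$. Moving their mass to a finite $\epsilon$-net gives an ordinary Laplace gate. Doing so at all levels changes the probability of each history by a factor between $e^{-2L\epsilon}$ and $e^{2L\epsilon}$. Thus continuous gates do not change the infimum in $\mathcal E_s$. For $s<d+1$, a polynomially small $\epsilon$ suffices, and the draws below have polynomially many values. This justifies the statement on width in Section 4.

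The next lemma, proved in Appendix A, describes what one Laplace level can do.

**Lemma 1.** *There is $c_1>0$ with the following property. Let $\varphi\in W^{d+1,\infty}(\mathbb R^d;\mathbb R^k)$ be supported in a cube of side $\rho$ contained in $\mathcal X'$, and suppose that $\rho^d\|\nabla^{d+1}\varphi\|_\infty\le c_1$. Then some continuous gate with outcomes in $\{0,\pm e_1,\dots,\pm e_k\}$ has mean $\varphi(x)$ at every $x\in\mathcal X$.*

**Step 2 - Coins and the coarse approximation.** For a small constant $\alpha\in(0,1]$ and $l\in[d]$, let $P_l(x)=1/(1+e^{-\alpha x_l})$, and put $P=(P_1,\dots,P_d)$. Any level can toss a coin with success probability $P_l(x)$. A Softmax level uses the slopes $\alpha e_l$ and $0$. A Laplace level applies Lemma 1 to $\chi_0(x)\tanh(\alpha x_l/2)e_1$, and declares success with probability $(1+B_1)/2$ when the outcome is the vector $B$.

The following lemma is proved in Appendix B.

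**Lemma 2.** *For every $g\in\mathcal R_s$, there are functions $g_m:\mathcal X'\to\mathbb R^k$, indexed by $m\in\{1,2,4,\dots\}\cup\{\infty\}$, whose coordinates sum to one and which have the following properties.*

*(a) We have $g_\infty=g$ on $\mathcal X$, and $\|g_m-g_\infty\|_\infty\lesssim m^{-s}$.*

*(b) Let $m<\infty$. If $s<d+1$, let $m\le m'<\infty$ and $\Gamma=(m')^{d+1-s}$. If $s\ge d+1$, let $m'=\infty$ and $\Gamma=m^{d+1-s}$. Then*
$$\|\nabla^j(g_{m'}-g_m)\|_\infty\lesssim\Gamma m^{j-d-1},\qquad0\le j\le d+1.$$

*(c) There are constants $m_0,c_2>0$ such that, if $m_0\le m\le c_2\sqrt{T\log T}$, then some function $\widehat g$ of $T$ tosses of each coin satisfies $\mathbb E_x\widehat g=g_m(x)$. The coordinates of $\widehat g$ sum to one and are at least $c_0/2$.*

Use every level for a coin, so that $T=\lfloor L/d\rfloor$, and take the largest admissible $m$. For large $L$, this gives
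$$\mathcal E_s(L,S)\lesssim(L\log L)^{-s/2}.\tag{10}$$
For bounded $L$, both (10) and the upper bound in Theorem 2(a) follow from $h\le1$. In particular, Theorem 1 is proved.

From now on, let $S\ne\emptyset$ and let $L$ be large. Let $m$ be the power of two in $[\sqrt L,2\sqrt L)$, and put $\rho=1/m$. Let $m'$ and $\Gamma$ be as in Lemma 2(b). Steps 3 and 4 prove that there is a constant $c_4>0$ such that
$$\Gamma\le c_4\Lambda\quad\Longrightarrow\quad\text{some procedure has mean output }g_{m'}\text{ on }\mathcal X.\tag{11}$$

All levels of one parity will toss coins, cycling through the $d$ coordinates. This provides $T=\lfloor L/(2d)\rfloor$ tosses of each coin, so Lemma 2(c) supplies $\widehat g$ with mean $g_m$. Put $f=(8/c_0)(g_{m'}-g_m)$. It suffices to produce a random vector $A\in[-2,2]^k$ with $\mathbb E_xA=f(x)$. Indeed, if $\bar A$ is the average of its coordinates, then
$$\widetilde g=\widehat g+\frac{c_0}8\,(A-\bar A\mathbf 1)$$
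is a probability vector with mean $g_{m'}$.

If $S=\{1\}$, then $\Lambda=1$. For small $c_4$, Lemma 1 applies to $\chi_0f$ with the cube $\mathcal X'$. We let $A$ be the outcome of this gate at level 1, and toss coins at the even levels. We may therefore assume that $S\ne\{1\}$.

**Step 3 - Guessing the cell of the input.** Choose a set $S'\subseteq S\setminus\{1\}$ of levels of one parity such that $\sum_{t\in S'}t^{d/2}\ge N/4$. The coins are tossed at the levels of the other parity.

Let $\mathcal Z=\mathcal X\cap\rho\mathbb Z^d$, and for $z\in\mathcal Z$ let $Q_z=z+[-\rho,\rho]^d$. Take smooth functions $\chi_z$ supported in $Q_z$, with $\|\nabla^j\chi_z\|_\infty\lesssim\rho^{-j}$ and $\sum_z\chi_z=1$ on $\mathcal X$. For $x\in\mathcal X'\setminus\mathcal X$, the probabilities in this step refer to ideal coins with success probabilities $P_l(x)$.

For $t\le L+1$, let $\widehat P_t$ be the vector of success frequencies before level $t$, with the value $0$ for a coin not yet tossed. Each coin has been tossed at least $\lfloor(t-1)/(2d)\rfloor$ times. Hence
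$$\mathbb E_x\|\widehat P_t-P(z)\|^2\lesssim1/t\qquad\text{for }x\in Q_z.$$
Define the candidate set
$$\mathcal C_t=\{z\in\mathcal Z:\|\widehat P_t-P(z)\|\le Kt^{-1/2}\},$$
where the constant $K$ is so large that $\mathbb P_x(z\notin\mathcal C_t)\le1/10$ for $x\in Q_z$.

Since $P$ is bi-Lipschitz on $\mathcal X$, there is $c_3\in(0,1]$ such that $c_3(t/L)^{d/2}|\mathcal C_t|\le1$. For each $t\in S'\cup\{L+1\}$, we draw a guess $z_t$ after level $t-1$. Each point of $\mathcal C_t$ is chosen with probability $c_3(t/L)^{d/2}$, and no guess is made with the remaining probability. The guesses are independent given the coins.

Let $M=\lceil c_3\lambda/16\rceil$, so that $M\asymp\max\{\lambda,1\}$ and $M\le L$. Let $E_z$ be the event that $z_{L+1}=z$ and that $z_t=z$ for at least $M$ levels $t\in S'$. These events are disjoint. We claim that $q_z(x)=\mathbb P_x(E_z)$ satisfies, on $Q_z$,
$$q_z\gtrsim\min\{\lambda,1\},\qquad\rho^j\|\nabla^jq_z\|\lesssim\min\{\lambda,1\}\quad(0\le j\le d+1).\tag{12}$$

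For the first bound, give level $t$ the weight $t^{d/2}$. By Markov's inequality, with probability at least $7/10$ we have $z\in\mathcal C_{L+1}$, and the levels with $z\in\mathcal C_t$ carry at least half of the weight of $S'$. Given such coin outcomes, the number of $t\in S'$ with $z_t=z$ is a sum of independent Bernoulli variables with mean $\mu\ge c_3\lambda/8$. By the Paley–Zygmund inequality, this number is at least $\mu/2$, and hence at least $M$, with probability at least $\mu/(4+4\mu)$. Independently, $z_{L+1}=z$ with probability at least $c_3$.

For the second bound, note that $\mathbb P(E_z\,|\,\text{coins})\le\min\{\lambda,1\}$ by the union bound, and that this conditional probability does not depend on $x$. The probability of a sequence of coin outcomes is a product of at most $L$ factors $P_l(x)$ or $1-P_l(x)$. At complex points within distance $\rho$ of $Q_z$, the real part of $P_l$ stays in a compact subinterval of $(0,1)$ and its imaginary part is $\mathcal O(\rho)$. Thus $|P_l|+|1-P_l|\le1+C\rho^2$ at such points, and
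$$|q_z|\le\min\{\lambda,1\}\,(1+C\rho^2)^L\lesssim\min\{\lambda,1\}.$$
Cauchy's estimates complete the proof of (12).

**Step 4 - Amplification.** We use a bounded complex product, a device that goes back to Salem and Zygmund [19]. Let
$$\Phi_M(v)=\frac{(1+iv/M)^M-(1-iv/M)^M}{2i}.$$
We have $\Phi_M(0)=0$, $\Phi_M'(0)=1$, and $|\Phi_M|\le e$ on the unit disc. Hence $\Phi_M$ has a holomorphic local inverse on a disc around $0$, with radius and bound independent of $M$. This inverse is real on the real axis. Applying it coordinatewise, define
$$\varphi_z=\frac1{\sqrt M}\,\Phi_M^{-1}\Big(\frac{\chi_zf}{q_z}\Big)\ \text{ on }Q_z,\qquad\varphi_z=0\ \text{ elsewhere}.$$

To check that this is admissible, let $\|\varphi\|_{(\rho)}=\max_{j\le d+1}\rho^j\|\nabla^j\varphi\|_\infty$, and note that $\Lambda\asymp\rho^{-d}\min\{\lambda,1\}\sqrt M$. Lemma 2(b), the bounds (12) and the hypothesis $\Gamma\le c_4\Lambda$ give
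$$\Big\|\frac{\chi_zf}{q_z}\Big\|_{(\rho)}\lesssim\frac{\Gamma\rho^{d+1}}{\min\{\lambda,1\}}\lesssim c_4\rho\sqrt M\le c_4.$$
For small $c_4$, the function $\varphi_z$ is therefore well defined, and the chain rule gives $\|\varphi_z\|_{(\rho)}\lesssim c_4\rho$. In particular, $(2\rho)^d\|\nabla^{d+1}\varphi_z\|_\infty\lesssim c_4$. We fix $c_4$ so small that Lemma 1 applies to every $\varphi_z$.

At each level $t\in S'$ with a guess, query the gate with mean $\varphi_{z_t}$, and call its outcome $B_t$. Skip all remaining levels. The outcomes $B_t$ influence neither the coins nor the guesses, so the definition of $\varphi_z$ through $q_z$ is not circular.

On $E_z$, let $t_1,\dots,t_M$ be the first $M$ levels of $S'$ with $z_t=z$, and set
$$A_j=\operatorname{Im}\prod_{l=1}^M\Big(1+\frac{iB_{t_l,j}}{\sqrt M}\Big),\qquad j\in[k].$$
If no $E_z$ occurs, set $A=0$. Then $|A_j|\le(1+1/M)^{M/2}\le2$. Given the coins and the guesses, on $E_z$ the vectors $B_{t_l}$ are independent with mean $\varphi_z(x)$. Consequently, for $x\in\mathcal X$,
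$$\mathbb E_xA=\sum_{z\in\mathcal Z}q_z(x)\,\Phi_M\big(\sqrt M\varphi_z(x)\big)=\sum_{z\in\mathcal Z}\chi_z(x)f(x)=f(x).$$
This proves (11).

**Step 5 - Conclusion.** Let $s<d+1$. If $(c_4\Lambda)^{1/(d+1-s)}<m$, the upper bound in Theorem 2(a) follows from (10). Otherwise, let $m'$ be the largest power of two not exceeding $(c_4\Lambda)^{1/(d+1-s)}$. Then (11), Lemma 2(a) and (9) give $\mathcal E_s(L,S)\lesssim\Lambda^{-s/(d+1-s)}$. Together with (10), this proves part (a).

Let $s\ge d+1$, so that $m'=\infty$ and $g_{m'}=g$ on $\mathcal X$. If $s=d+1$, then $\Gamma=1$, and (11) applies once $\Lambda$ is large, which also forces $L$ to be large. If $s>d+1$, then $\Gamma\to0$ as $L\to\infty$ while $\Lambda\ge1$, so (11) applies once $L$ is large. This proves parts (b) and (c). ∎

## Appendix A. Proof of Lemma 1

We represent a function by translates of a kernel by inverting the convolution, as is usual for radial basis functions [4]. The link between the kernel $F$ and $(1-\Delta)^{(d+1)/2}$ also underlies the theory of magnitude [14]. The additional issues here are the normalization of the gate and the bound on its centres.

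**Step 1 - Inverting the kernel.** The Fourier transform of $F$ is a positive multiple of $(1+\|\omega\|^2)^{-(d+1)/2}$. Hence convolution with $F$ is an isomorphism from $L^2$ onto $H^{d+1}$. Its inverse $\mathcal A$ has a symbol of order $d+1$. By [21, Chapter VI, §4, Proposition 1], the kernel of such an operator is bounded by $C\|x\|^{-2d-1}$ for $x\ne0$.

Put $\|\mu\|_\rho=\|\mu\|_{L^1}+\rho^{d/2}\|\mu\|_{L^2}$. If $\psi\in H^{d+1}$ is supported in a cube $Q$ of side $\rho\le3$, then
$$\|\psi\|_{L^1}\lesssim\rho^{d+1}\rho^{d/2}\|\psi\|_{H^{d+1}},\qquad\|\mathcal A\psi\|_\rho\lesssim\rho^{d/2}\|\psi\|_{H^{d+1}}.\tag{13}$$
The first bound follows from the Cauchy–Schwarz and Poincaré inequalities. For the second, the $L^1$ norm of $\mathcal A\psi$ on the concentric cube $3Q$ is at most $C\rho^{d/2}\|\mathcal A\psi\|_{L^2}$. Outside $3Q$, it is at most $C\rho^{-d-1}\|\psi\|_{L^1}$ by the kernel bound.

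**Step 2 - Bounded centres.** For $\psi\in H^{d+1}$ supported in $\mathcal X'$, let
$$\mathcal K\psi=\chi_0\cdot F*\big(1_{\{\|a\|>R_0\}}\mathcal A\psi\big).$$
The derivatives of $F$ are bounded outside the unit ball. For large $R_0$, the kernel bound therefore gives $\|\mathcal K\psi\|_{H^{d+1}}\le CR_0^{-d-1}\|\psi\|_{L^1}$. Fix $R_0$ so that $\mathcal K$ has norm at most $1/2$ on this subspace of $H^{d+1}$. Put
$$\psi'=\sum_{l\ge1}\mathcal K^l\psi,\qquad\mathcal B\psi=1_{\{\|a\|\le R_0\}}\,\mathcal A(\psi+\psi').$$
The operator $\mathcal B$ is linear, and on $\mathcal X$ we have $F*\mathcal B\psi=(\psi+\psi')-\mathcal K(\psi+\psi')=\psi$.

Moreover, $\|\psi'\|_{H^{d+1}}\lesssim\|\psi\|_{L^1}$. Apply (13) to $\psi$ with the cube $Q\subseteq\mathcal X'$, and to $\psi'$ with the cube $\mathcal X'$. This gives
$$\|\mathcal B\psi\|_\rho\lesssim\rho^{d/2}\|\psi\|_{H^{d+1}}.\tag{14}$$

**Step 3 - Normalization.** Let $\varphi$ be as in the lemma, and put $D_\varphi=\|\nabla^{d+1}\varphi\|_\infty$. The support condition gives $\|\varphi_j\|_\infty\lesssim\rho^{d+1}D_\varphi$ and $\|\varphi_j\|_{H^{d+1}}\lesssim\rho^{d/2}D_\varphi$. By (1) and (14), every $\mu\in L^1\cap L^2$ satisfies
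$$\|\mathcal B(\varphi_j\cdot F*\mu)\|_\rho\lesssim\rho^{d/2}D_\varphi\big(\rho^{d/2}\|\mu\|_{L^1}+\rho^{d+1}\|\mu\|_{L^2}\big)\lesssim c_1\|\mu\|_\rho.$$
Let $\mu_0$ be the indicator of the unit ball. For small $c_1$, the map
$$(\mu_j)_{j\in[k]}\longmapsto\big(\mathcal B(\varphi_jZ)\big)_{j\in[k]},\qquad Z=F*\Big(\mu_0+\sum_{l=1}^k|\mu_l|\Big),$$
is thus a contraction on real-valued $(L^1\cap L^2)^k$ with the norm $\sum_j\|\mu_j\|_\rho$. Its fixed point is supported in $\{\|a\|\le R_0\}$ and satisfies $F*\mu_j=\varphi_jZ$ on $\mathcal X$.

Assign the density $\mu_0$ to the outcome $0$, and the positive and negative parts of $\mu_j$ to the outcomes $e_j$ and $-e_j$. This gate has normalizer $Z>0$, and the $j$-th coordinate of its mean is $(F*\mu_j)/Z=\varphi_j$. ∎

## Appendix B. Proof of Lemma 2

The function $g\circ P^{-1}$ is defined on the cube $P(\mathcal X)\subset(0,1)^d$. Extend its first $k-1$ coordinates by Whitney's theorem, and define the last so that the sum is one. All coordinates remain at least $3c_0/4$ on a fixed neighbourhood of $P(\mathcal X)$. Blending with $\mathbf 1/k$ by a smooth cutoff gives a function $\psi$ on $[0,1]^d$ with $\|\psi\|_{C^s}\lesssim1$, whose coordinates sum to one and are at least $3c_0/4$.

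Substitute $p_l=(1+\cos\omega_l)/2$, and let $\psi_m$ be the tensor product de la Vallée Poussin mean of order $m$ in $\omega$. It is a polynomial in $p$ of degree less than $2m$ in each variable. These means reproduce trigonometric polynomials of degree $m$, commute with differentiation in $\omega$, and have norm at most $3^d$ on bounded functions. Put $g_m=\psi_m\circ P$ and $g_\infty=\psi\circ P$. We use the classical inequalities of Jackson, Bernstein and Markov [3].

**Parts (a) and (b).** Jackson's theorem gives $\|\psi_m-\psi\|_\infty\lesssim m^{-s}$, which is (a). The map $x\mapsto\omega$ is smooth on $\mathcal X'$, so Bernstein's inequality gives $\|\nabla^j(g_{2l}-g_l)\|_\infty\lesssim l^{j-s}$. Summing over the powers of two $l$ with $m\le l<m'$ proves (b), except when $j=s=d+1$. In that case, $\nabla^{d+1}g_\infty$ and $\nabla^{d+1}g_m$ are both uniformly bounded, as required.

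**Part (c).** Let $b_{T,l}(p)=\binom Tlp^l(1-p)^{T-l}$, and consider the Durrmeyer operator
$$\mathcal M_T\varphi=\sum_{l=0}^Tb_{T,l}\cdot(T+1)\int_0^1b_{T,l}\,\varphi.$$
Derriennic [2] showed that the shifted Legendre polynomial of degree $l\le T$ is an eigenfunction of $\mathcal M_T$, with the eigenvalue
$$\frac{T!\,(T+1)!}{(T-l)!\,(T+l+1)!}=\prod_{j>T}\Big(1-\frac{l(l+1)}{j(j+1)}\Big).$$
The same polynomial is an eigenfunction, with eigenvalue $l(l+1)$, of
$$\mathcal D\varphi=-(p(1-p)\varphi')'=-\partial_\omega^2\varphi-(\tfrac12-p)\varphi'.$$
On polynomials of degree at most $l$, the Bernstein and Markov inequalities give $\|\mathcal D\|\le2l^2$ in the sup norm. For $l\le T/2$, we therefore have on this space
$$\mathcal M_T^{-1}=\prod_{j>T}\Big(\mathrm{Id}-\frac{\mathcal D}{j(j+1)}\Big)^{-1},\qquad\|\mathcal M_T^{-1}-\mathrm{Id}\|\le e^{4l^2/T}-1.$$
For the $d$-fold tensor product, still denoted by $\mathcal M_T$, the bound becomes $e^{4dl^2/T}-1$.

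Decompose $\psi_m$ into $\psi_1$ and the differences $\psi_l-\psi_{l/2}$. Treating $l\le\sqrt T$ and $l>\sqrt T$ separately, we obtain for large $T$ and $m\le c_2\sqrt{T\log T}$ that
$$\|\mathcal M_T^{-1}\psi_m-\psi_m\|_\infty\lesssim\sum_{l=1,2,4,\dots,m}l^{-s}\big(e^{16dl^2/T}-1\big)\lesssim T^{-\min\{s,1\}/2}+T^{16dc_2^2-s/2}.$$
Choose $c_2$ with $16dc_2^2<s/2$. Then choose $m_0$ large, which also forces $T$ to be large. By (a) and the last display, all coordinates of $\mathcal M_T^{-1}\psi_m$ are then at least $c_0/2$. They sum to one because $\mathcal M_T$ preserves constants.

If the coins show $l_1,\dots,l_d$ successes, let $\widehat g$ be the average of $\mathcal M_T^{-1}\psi_m$ under the probability density $\prod_j(T+1)b_{T,l_j}(p_j)$. Then
$$\mathbb E_x\widehat g=(\mathcal M_T\mathcal M_T^{-1}\psi_m)(P(x))=g_m(x).$$
This proves (c). ∎

## Appendix C. Proof of Proposition 1

**Upper bound.** The class $\mathcal R_s$ has sup-norm metric entropy at most $C\epsilon^{-d/s}$ at scale $\epsilon$. By (9), the same holds for the Hellinger entropy of the joint laws of $(X,Y)$. The theorem of Le Cam and Birgé [1] states that, if the Hellinger entropy at scale $\epsilon_n$ is at most $n\epsilon_n^2$ and $n\epsilon_n^2\ge1$, then some estimator with values in a finite net of the model has Hellinger risk at most $C\epsilon_n$. Here we may take $\epsilon_n\asymp n^{-s/(2s+d)}$.

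By Jensen's inequality, $\mathbb E_X[h]$ is at most the joint Hellinger distance. Replace each point of the net by an element of $\mathcal G(L,S)$ within distance $\mathcal E_s(L,S)+\epsilon_n$. The triangle inequality then gives the upper bound.

**Lower bound.** The risk is at least $\mathcal E_s(L,S)$ by definition. For the other term, take a cube in $\mathcal X$ on which $V(\pi_{\theta_1^*}(\cdot|x),\pi_{\theta_2^*}(\cdot|x))\ge c$. Place in it $\asymp\epsilon^{-d}$ disjoint smooth bumps $\varphi_l$ of width $\epsilon$ and height $c\epsilon^s$. For small $c$, all the functions $g=\mathbf 1/k+\sum_l\pm\varphi_l\,(e_1-e_2)$ lie in $\mathcal R_s$.

By the Varshamov–Gilbert lemma, $\exp(c\epsilon^{-d})$ of them are pairwise separated by at least $c\epsilon^s$ in the metric $\mathbb E_X[V]$, and hence in $\mathbb E_X[h]$ up to a constant. By data processing, their pairwise Kullback–Leibler divergences are at most $C\epsilon^{2s}$ per observation. Fano's inequality, with $\epsilon$ a small multiple of $n^{-1/(2s+d)}$, gives the lower bound $cn^{-s/(2s+d)}$. ∎
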